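# Strong Independence and Partial Compactness in Banach Spaces

Claude

*Autonomous unpublished manuscript*

The strong independence condition of Clarke and Raïssi yields the intersection formula for two closed sets without any compactness hypothesis. We ask whether it nevertheless forces one of the sets to be compactly epi-Lipschitzian modulo a closed subspace of infinite codimension. The answer depends on the space. It is affirmative in every separable Banach space having $\ell^1$ as a quotient, for instance in $L^1[0,1]$. It is negative in $\ell^p$ ($1<p<\infty$) and in $c_0$. In an infinite dimensional space with separable dual, a counterexample exists if and only if the dual sphere has a distortion property. For convex sets the answer is affirmative in every Banach space having $c_0$ or some $\ell^p$ ($1\le p<\infty$) as a quotient.

## 1. Introduction

Let $C_1$ and $C_2$ be closed subsets of a real Banach space $X$ with a common point $x_0$, and let $\partial$ be Ioffe's approximate subdifferential. We are concerned with the hypotheses behind the intersection formula

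$$\partial d(x_0,C_1\cap C_2)\subset k[\partial d(x_0,C_1)+\partial d(x_0,C_2)]\quad\text{for some }k>0. \tag{1.1}$$

Jourani and Thibault [12] derive (1.1) from the pointwise condition

$$\partial d(x_0,C_1)\cap(-\partial d(x_0,C_2))=\{0\} \tag{1.2}$$

when one of the sets is compactly epi-Lipschitzian [3], or *massive*, at $x_0$. Clarke and Raïssi [6] use, for Clarke's subdifferential, a condition at neighbouring points. The sets are *strongly independent* at $x_0$ if for each $\varepsilon>0$ there are $\delta>0$ and a neighbourhood $V$ of $x_0$ such that

$$x_i\in C_i\cap V,\quad x_i^*\in\partial d(x_i,C_i),\quad \|x_1^*\|+\|x_2^*\|\ge\varepsilon\quad\Longrightarrow\quad\|x_1^*+x_2^*\|\ge\delta. \tag{1.3}$$

In [6] the space is a Hilbert space and $C_1$ is compact. Jourani [10] removes both restrictions, and also shows that (1.2) and (1.3) are equivalent when $C_1$ is massive. One may ask whether compactness has really been removed, or only absorbed into (1.3).

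In the setting of [6] it is absorbed: we show that a set strongly independent of a compact set is massive (Proposition 3.2). In general only a partial property can be expected, as two complementary subspaces of infinite dimension show. Given a closed subspace $M$, we call $C$ *massive modulo $M$* at $x_0$ if, for some $r>0$ and some norm-compact set $K$,

$$C\cap(x_0+rB_X)+trB_X\subset C-t(K+B_M)\qquad\text{for all }t\in\,]0,r[. \tag{1.4}$$

For finite dimensional $M$ this is massiveness, and for $M$ of finite codimension it always holds. We call $C$ *partially massive* at $x_0$ if (1.4) holds for some $M$ of infinite codimension. Our question is the following.

*If $X$ is infinite dimensional and $C_1$, $C_2$ are strongly independent at $x_0$, must one of them be partially massive at $x_0$?*

Conditions of this kind have become the standard hypotheses of infinite dimensional calculus. When $X=M\times Z$, property (1.4) follows from the partial compactness condition of Jourani and Thibault [11], and it implies partial sequential normal compactness with respect to $Z$ (see Ioffe [8] and Mordukhovich [14]). The intersection rule [14, Theorem 3.4] distributes the factors of a product between the two sets and requires each set to be normally compact on its own factors. Massiveness also underlies a transversality theorem of Bivas, Krastanov, and Ribarska [2]. These results all start from compactness, and we know of none that recovers it from (1.3).

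We give three answers.

1. If $X^*$ is separable, the answer is negative exactly when the sphere of $X^*$ contains two asymptotic sets at positive distance (Theorem 4.2). By the distortion theorem of Odell and Schlumprecht [15, 16], this is the case for $X=\ell^p$, $1<p<\infty$, and for $X=c_0$. In $\ell^2$ the two sets can even have asymptotically orthogonal normals (Theorem 4.5).
2. If $X$ is separable and has $\ell^1$ as a quotient, the answer is affirmative (Theorem 5.3). Here we use the Carlson–Simpson theorem [4], following a method of Bice, de Rancourt, Hubička, and Konečný [1].
3. If the sets are convex and $X$ has $c_0$ or some $\ell^p$, $1\le p<\infty$, as a quotient, the answer is affirmative (Theorem 6.2). This includes all infinite dimensional Hilbert spaces.

We write $B_X$ and $S_X$ for the closed unit ball and the unit sphere, $d(x,C)$ for the distance from $x$ to $C$, and $M^\perp\subset X^*$ for the annihilator of $M$. Subspaces are closed. Recall that $d(x^*,M^\perp)=\|x^*|_M\|$.

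## 2. Preliminaries

Subdifferentials will be needed only for Lipschitz functions. For such a function $f$ and a finite dimensional subspace $L$, put

$$\partial_L^-f(u)=\Big\{x^*\in X^*:\ \langle x^*,h\rangle\le\liminf_{t\downarrow0}t^{-1}(f(u+th)-f(u))\ \text{ for all }h\in L\Big\}.$$

Then

$$\partial f(x)=\bigcap_L\limsup_{u\to x}\partial_L^-f(u), \tag{2.1}$$

where the upper limit consists of weak-star limits of nets. This is the set denoted by $\hat\partial_Gf(x)$ in [10]. Clarke's subdifferential is denoted by $\partial_C$.

**Theorem 2.1** [7]. *Let $f$ and $g$ be Lipschitz functions on $X$.*

(a) *$\partial_Cf(x)$ is the weak-star closed convex hull of $\partial f(x)$. For convex $f$, both are the subdifferential of convex analysis.*

(b) *$\partial(f+g)(x)\subset\partial f(x)+\partial g(x)$, and $0\in\partial f(x)$ at a local minimum.*

(c) *The graph of $\partial f$ is closed in the product of the norm and weak-star topologies.*

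Our positive results give more than (1.4), and our negative results give more than its failure.

**Definition 2.2.** Let $C$ be closed and let $x_0\in C$.

(a) Let $Q:X\to X/M$ be the quotient map. The set $C$ *covers* $X/M$ near $x_0$ if there is $r>0$ such that

$$Qx+trB_{X/M}\subset Q(C\cap(x+tB_X))\qquad\text{for all }x\in C\cap(x_0+rB_X),\ t\in\,]0,r[.$$

(b) The set $C$ is *diffuse* at $x_0$ if, for every subspace $M$ of infinite codimension, there are $x_n\to x_0$ in $C$, $\eta_n\downarrow0$, and a weak-star null sequence $(a_n^*)$ in $S_{X^*}$ such that $\|a_n^*|_M\|\to0$ and

$$\langle a_n^*,z-x_n\rangle\le\eta_n\|z-x_n\|\qquad\text{for all }z\in C\text{ near }x_n. \tag{2.2}$$

If $X=M\times Z$ with $Z$ infinite dimensional, the sequences in (b) violate partial sequential normal compactness with respect to $Z$.

**Lemma 2.3.** *If $C$ covers $X/M$ near $x_0$, then* (1.4) *holds with $K=\{0\}$. If $C$ is diffuse at $x_0$, then it is not partially massive at $x_0$.*

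*Proof.* Take $r\le1$ as in Definition 2.2(a). For $x$ and $t$ as there and $b\in B_X$, there is $x'\in C$ with $\|x'-x\|\le t/2$ and $Qx'=Q(x+trb/2)$. Then $x+trb/2-x'\in tB_M$, which gives (1.4) with $r/2$.

Now suppose that $C$ is diffuse and satisfies (1.4) for some $M$ of infinite codimension. Take the sequences of Definition 2.2(b), and put $R=r+1+\max_{k\in K}\|k\|$. For large $n$, for $b\in B_X$, and for small $t>0$, there is $g_t\in K+B_M$ with $x_n+t(rb+g_t)\in C$. By (2.2), $\langle a_n^*,rb+g_t\rangle\le\eta_nR$. Taking the supremum over $b$, we obtain

$$r\le\max_{k\in K}|\langle a_n^*,k\rangle|+\|a_n^*|_M\|+\eta_nR.$$

The right side tends to zero, a contradiction. ∎

The next two lemmas are standard consequences of exact penalization and Ekeland's principle. We include them to fix the constants.

**Lemma 2.4.** *Let $g$ be convex and $1$-Lipschitz, and suppose that $u\in C$ minimizes $g+\varepsilon\|\cdot-u\|$ on $C$. Then $d(-y^*,\partial d(u,C))\le2\varepsilon$ for some $y^*\in\partial g(u)$.*

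*Proof.* By [5, Proposition 2.4.3], $u$ minimizes $g+\varepsilon\|\cdot-u\|+(1+\varepsilon)d(\cdot,C)$ on $X$. Theorem 2.1 gives $y^*\in\partial g(u)$ and $x^*\in\partial d(u,C)$ with $\|y^*+(1+\varepsilon)x^*\|\le\varepsilon$. Since $\|x^*\|\le1$, the result follows. ∎

For a neighbourhood $V$ of $x_0$, write

$$\Sigma(C,V)=\bigcup_{x\in C\cap V}\partial d(x,C).$$

**Lemma 2.5.** *Let $C$ be closed and let $x_0\in C$. Suppose that $d(y^*,\Sigma(C,V))\ge\gamma>0$ for all unit vectors $y^*\in M^\perp$. Then $C$ covers $X/M$ near $x_0$.*

*Proof.* Choose $0<r<\gamma/2$ with $x_0+2rB_X\subset V$. Let $x\in C\cap(x_0+rB_X)$, $t\in\,]0,r[$, and $\|z-Qx\|\le tr$. Put $g=\|Q(\cdot)-z\|$. Ekeland's principle gives a point $u\in C$ which minimizes $g+r\|\cdot-u\|$ on $C$ and satisfies $g(u)+r\|u-x\|\le g(x)$. Hence $\|u-x\|\le t$ and $u\in V$.

If $Qu\ne z$, every element of $\partial g(u)$ is a unit vector of $M^\perp$, and Lemma 2.4 gives $\gamma\le2r$. So $Qu=z$. ∎

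## 3. Independence and Asymptotic Sets

In this section $C_1$ and $C_2$ are closed subsets of an arbitrary Banach space, strongly independent at $x_0$.

**Lemma 3.1.** *There are $\delta\in\,]0,1]$ and a closed ball $V=x_0+\rho B_X$, $\rho>0$, such that the sets $\Sigma_i=\Sigma(C_i,V)$ satisfy*

$$d(y^*,\Sigma_1)+d(-y^*,\Sigma_2)\ge\delta\qquad\text{for all }y^*\in S_{X^*}. \tag{3.1}$$

*Proof.* Apply (1.3) with $\varepsilon=1$, and shrink $\delta$ and $V$ to the required form. If $x_i^*\in\Sigma_i$ and $\|y^*-x_1^*\|+\|y^*+x_2^*\|<\delta$, then $\|x_1^*\|+\|x_2^*\|>2-\delta\ge1$ and $\|x_1^*+x_2^*\|<\delta$. This contradicts (1.3). ∎

We first treat the situation considered by Clarke and Raïssi.

**Proposition 3.2.** *If $C_1$ is compact, then $C_2$ is massive at $x_0$.*

*Proof.* Put $\varepsilon=\delta/4$ and choose a finite dimensional subspace $M$ with $d(x-x_0,M)\le\varepsilon\rho$ for all $x\in C_1$. Let $y^*$ be a unit vector of $M^\perp$. Ekeland's principle gives $u\in C_1$ minimizing $-y^*+\varepsilon\|\cdot-u\|$ on $C_1$, with

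$$\varepsilon\|u-x_0\|\le\langle y^*,u-x_0\rangle\le\varepsilon\rho.$$

Thus $u\in V$, and $d(y^*,\Sigma_1)\le\delta/2$ by Lemma 2.4. By (3.1), $d(-y^*,\Sigma_2)\ge\delta/2$. Lemmas 2.5 and 2.3 show that $C_2$ is massive modulo $M$. Since $B_M$ is compact, $C_2$ is massive. ∎

**Definition 3.3.** A set $A\subset S_{X^*}$ is *asymptotic* if $\inf_{a^*\in A}\|a^*|_M\|=0$ for every subspace $M\subset X$ of infinite codimension.

This is the usual notion of distortion theory, except that only the weak-star closed subspaces of $X^*$ are tested.

**Proposition 3.4.** *If $X$ is infinite dimensional and neither $C_1$ nor $C_2$ is partially massive at $x_0$, then $S_{X^*}$ contains two asymptotic sets at positive distance.*

*Proof.* By (3.1), the sets

$$A_1=\{y^*\in S_{X^*}:d(y^*,\Sigma_1)\le\delta/3\},\qquad A_2=\{y^*\in S_{X^*}:d(-y^*,\Sigma_2)\le\delta/3\}$$

are at distance at least $\delta/3$. By Lemmas 2.5 and 2.3, each of them meets $M^\perp$ whenever $M$ has infinite codimension. ∎

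## 4. Independent Sets without Compactness

To reverse Proposition 3.4 we need closed sets with prescribed normals. We obtain them by removing small convex holes from the space.

Let $X$ be infinite dimensional, and fix unit vectors $c_j$ with $\|c_j-c_l\|\ge1/2$ for $j\ne l$. For $n,j\ge1$ put

$$\eta_n=2^{-n},\qquad r_n=4^{-n}/10,\qquad c_{nj}=4^{-n}c_j,\qquad B_{nj}=c_{nj}+r_nB_X.$$

The balls $B_{nj}$ are disjoint, miss the origin, and form a locally finite family in $X\setminus\{0\}$. Suppose we are given finite sets $F_{nj}\subset S_{X^*}$ with $0\in\operatorname{conv}F_{nj}$. Define

$$H_{nj}=\{x:\ \eta_n\|x-c_{nj}\|-\langle v^*,x-c_{nj}\rangle<\eta_nr_n\ \text{ for all }v^*\in F_{nj}\},$$

$$C=X\setminus\bigcup_{n,j}H_{nj}. \tag{4.1}$$

Each $H_{nj}$ is an open convex neighbourhood of $c_{nj}$. It lies in $B_{nj}$, because for every $x$ some $v^*\in F_{nj}$ satisfies $\langle v^*,x-c_{nj}\rangle\le0$. Hence $C$ is closed and contains $0$.

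**Lemma 4.1.** *The set* (4.1) *has the following properties.*

(a) *If $x\in B_{nj}$, then $\partial d(x,C)\subset[0,1]F_{nj}+4\eta_nB_{X^*}$. If $x\neq0$ lies in none of the balls, then $\partial d(x,C)=\{0\}$.*

(b) *For $x^*\in\partial_Cd(0,C)$ and $h\in X$,*

$$\langle x^*,h\rangle\le\limsup_{n\to\infty}\ \sup\{|\langle v^*,h\rangle|:\ v^*\in F_{nj},\ j\ge1\}.$$

(c) *Suppose that $v^*$ is the unique minimizer on $F_{nj}$ of $\langle\cdot,h\rangle$ for some $h\in X$. Then there is $x\in C\cap B_{nj}$ such that $\langle v^*,z-x\rangle\le\eta_n\|z-x\|$ for all $z\in C$ near $x$.*

(d) *$C$ is epi-Lipschitzian at each of its points other than $0$.*

*Proof.* The boundary of each hole lies in $C$, so

$$d(\cdot,C)=\sup_{n,j}d(\cdot,X\setminus H_{nj}). \tag{4.2}$$

Fix $n,j$ and drop these indices. For $v^*\in F$ put

$$\psi_{v^*}(x)=\eta\|x-c\|-\langle v^*,x-c\rangle-\eta r,\qquad f_{v^*}=d(\cdot,\{\psi_{v^*}\ge0\}).$$

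Then $f:=d(\cdot,X\setminus H)=\min_{v^*\in F}f_{v^*}$. If $\psi_{v^*}(z)\ge0$, $\|u\|=1$, and $s\ge0$, then

$$\psi_{v^*}(z+h-su)\ge s(\langle v^*,u\rangle-\eta)-\langle v^*,h\rangle-\eta\|h\|.$$

Letting $\langle v^*,u\rangle\to1$, we get $f_{v^*}(z+h)\le(\langle v^*,h\rangle^++\eta\|h\|)/(1-\eta)$. Since $\eta\le1/2$ and $f_{v^*}(x+h)\le\|x-z\|+f_{v^*}(z+h)$, it follows that

$$f_{v^*}(x+h)-f_{v^*}(x)\le\langle v^*,h\rangle^++4\eta\|h\|\qquad\text{for all }x,h\in X. \tag{4.3}$$

(a) The right side of (4.3) is the support function of the weak-star compact convex set $K_{v^*}=[0,1]v^*+4\eta B_{X^*}$. If $f(u)=f_{v^*}(u)$, then (4.3) and separation give $\partial_L^-f(u)\subset K_{v^*}+L^\perp$. The finite union $K=\bigcup_{v^*\in F}K_{v^*}$ is weak-star compact, so (2.1) yields

$$\partial f(x)\subset\bigcap_L(K+L^\perp)=K.$$

Near a point of $B_{nj}$ we have $d(\cdot,C)=f$. Near a nonzero point outside all the balls we have $d(\cdot,C)=0$.

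(b) On $2\cdot4^{-n}B_X$, only the holes with first index at least $n$ contribute to (4.2). A common bound on increments is preserved by minima and suprema. Hence (4.3) bounds Clarke's directional derivative of $d(\cdot,C)$ at $0$ in the direction $h$ by

$$\sup\{|\langle v^*,h\rangle|:\ v^*\in F_{mj},\ m\ge n,\ j\ge1\}+4\eta_n\|h\|.$$

Now let $n\to\infty$.

(c) Let $x$ be the point where the ray $c+\mathbb R_+h$ leaves $H$. Then $x\in C\cap B_{nj}$, $\psi_{v^*}(x)=0$, and $\psi_{w^*}(x)<0$ for the other $w^*\in F$. Every $z\in C$ near $x$ therefore satisfies $\psi_{v^*}(z)\ge0=\psi_{v^*}(x)$, which gives the inequality.

(d) Near a nonzero point $x\in C$, the set $C$ coincides with $X$ or with some $X\setminus H$. In the second case choose $\sigma>0$ with $c+2\sigma B_X\subset H$. If $z\notin H$, $\|z-x\|\le\sigma$, and $\|h-(x-c)\|\le\sigma$, then $z-h\in H$. By convexity, $z+th\notin H$ for all $t>0$. ∎

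**Theorem 4.2.** *Let $X$ be an infinite dimensional Banach space with separable dual. The following are equivalent.*

(i) *There are two closed sets, strongly independent at a common point, neither of which is partially massive there.*

(ii) *There are two closed sets, strongly independent at $0$, both diffuse at $0$ and epi-Lipschitzian at all their other points.*

(iii) *$S_{X^*}$ contains two asymptotic sets at positive distance.*

*Proof.* Lemma 2.3 gives (ii) $\Rightarrow$ (i), and Proposition 3.4 gives (i) $\Rightarrow$ (iii).

Assume (iii). After changing the sign of one set, we have asymptotic sets $A_1,A_2$ and $\theta>0$ with

$$\|a_1^*+a_2^*\|\ge\theta\qquad\text{for all }a_1^*\in A_1,\ a_2^*\in A_2. \tag{4.4}$$

By Auerbach's lemma and the Hahn–Banach theorem, there are $u_1,u_2\in S_X$ with biorthogonal functionals $e_1^*,e_2^*\in S_{X^*}$. Extend $u_1,u_2$ to a dense sequence $(u_k)$ in $B_X$. For any asymptotic set $A$, put

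$$A[n]=\{a^*\in A:\ |\langle a^*,u_k\rangle|\le\eta_n\ \text{ for }k\le n+1\}. \tag{4.5}$$

This set is again asymptotic, as one sees by testing $A$ on $M+\operatorname{span}\{u_1,\dots,u_{n+1}\}$. Moreover, for each $h\in X$,

$$\sup_{a^*\in A[n]}|\langle a^*,h\rangle|\to0,\quad\text{uniformly in }A. \tag{4.6}$$

For $i=1,2$, choose a norm-dense sequence $(a_{inj}^*)_j$ in $A_i[n]$. Let $C_i$ be the set (4.1) associated with

$$F_{nj}=\Big\{a^*,\ \frac{e_i^*-a^*}{\|e_i^*-a^*\|},\ \frac{-e_i^*-a^*}{\|e_i^*+a^*\|}\Big\},\qquad a^*=a_{inj}^*.$$

Evaluation at $u_i$ shows that $\|e_i^*\pm a^*\|\ge1/2$. In particular $a^*$ and $e_i^*$ are linearly independent. Clearly $0\in\operatorname{conv}F_{nj}$.

*The sets are diffuse at $0$.* Given $M$ of infinite codimension, choose for each $n$ an index $j$ with $\|a_{inj}^*|_M\|\le\eta_n$. These functionals are weak-star null by (4.6). Apply Lemma 4.1(c) with a vector $h$ such that $\langle a_{inj}^*,h\rangle=-1$ and $\langle e_i^*,h\rangle=0$. It supplies points $x_n\to0$ satisfying (2.2).

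*The sets are strongly independent at $0$.* Otherwise there are $\varepsilon>0$, points $x_{ik}\to0$, and $p_{ik}^*\in\partial d(x_{ik},C_i)$ with

$$\|p_{1k}^*+p_{2k}^*\|\to0,\qquad\liminf_k\|p_{ik}^*\|\ge\varepsilon/2\quad(i=1,2). \tag{4.7}$$

By Lemma 4.1(b) and (4.6), $\partial d(0,C_i)\subset[-2,2]e_i^*$. In view of Lemma 4.1(a), after a perturbation tending to zero in norm we may assume that each $p_{ik}^*$ has one of the forms

$$sa^*\ \ (0\le s\le1),\qquad s(\pm e_i^*-a^*)\ \ (0\le s\le2),\qquad se_i^*\ \ (|s|\le2),$$

where $a^*\in A_i[n]$ and $n\to\infty$ with $k$. The perturbation preserves (4.7).

In all three cases $\langle p_{1k}^*,u_2\rangle\to0$ and $\langle p_{2k}^*,u_1\rangle\to0$. By (4.7), also $\langle p_{ik}^*,u_i\rangle\to0$. But a functional $p^*$ of the second or third form satisfies $\|p^*\|\le4|\langle p^*,u_i\rangle|$. So for large $k$ we have $p_{ik}^*=s_{ik}a_{ik}^*$ with $a_{ik}^*\in A_i$ and $s_{ik}\ge0$. Now (4.7) gives $s_{1k}-s_{2k}\to0$, and then $\|a_{1k}^*+a_{2k}^*\|\to0$. This contradicts (4.4).

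Lemma 4.1(d) completes the proof of (ii). ∎

Condition (iii) is supplied by the solution of the distortion problem.

**Theorem 4.3** (Odell and Schlumprecht [15, 16]).

(a) *There are sets $E_n\subset S_{\ell^2}$ and numbers $\varepsilon_n\downarrow0$ such that each $E_n$ meets every infinite dimensional subspace, and $|\langle a,b\rangle|\le\varepsilon_{\min(m,n)}$ whenever $a\in E_m$, $b\in E_n$, and $m\ne n$.*

(b) *Let $E$ be an infinite dimensional Banach space containing no copy of $c_0$. There are a Lipschitz function $f$ on $S_E$, a number $\varepsilon>0$, and an infinite dimensional subspace $Y$ such that $f$ has oscillation at least $\varepsilon$ on the sphere of every infinite dimensional subspace of $Y$.*

**Corollary 4.4.** *Let $X$ be infinite dimensional.*

(a) *If $X^*$ embeds isomorphically in $\ell^q$ for some $1\le q<\infty$, then the assertions of Theorem* 4.2 *hold in $X$. This applies to $\ell^p$, $1<p<\infty$, and to $c_0$.*

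(b) *If $X^*$ is separable, then they hold in some infinite dimensional quotient of $X$.*

*Proof.* (a) We transfer Theorem 4.3(a) as in [16]. The Mazur map $x\mapsto\operatorname{sgn}(x)|x|^{2/q}$ is a uniform homeomorphism of $S_{\ell^2}$ onto $S_{\ell^q}$, under which the spheres of block subspaces correspond. Hence there are $G_1,G_2\subset S_{\ell^q}$, at distance $\theta>0$, which meet all block subspaces. By the gliding hump argument, each is at distance zero from the sphere of every infinite dimensional subspace. If $J:X^*\to\ell^q$ is an embedding, the sets

$$\{y^*\in S_{X^*}:\ d(Jy^*/\|Jy^*\|,G_i)\le\theta/3\},\qquad i=1,2,$$

satisfy (iii).

(b) A separable dual contains no copy of $c_0$, so Theorem 4.3(b) applies to $X^*$. Let $\beta$ be the infimum of $\sup_{S_Z}f$ over the infinite dimensional subspaces $Z\subset Y$, and choose such a $Z$ with $\sup_{S_Z}f<\beta+\varepsilon/4$. The sets $\{f\ge\beta-\varepsilon/4\}$ and $\{f\le\beta-\varepsilon/2\}$ are at positive distance, and both meet every infinite dimensional subspace of $Z$.

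By Johnson and Rosenthal [9], every infinite dimensional subspace of a separable dual contains an infinite dimensional weak-star closed subspace. If $N^\perp\subset Z$ is such a subspace, then $X/N$ satisfies (iii). ∎

In Hilbert space the example can be made to satisfy the original condition of Clarke and Raïssi, even at points outside the sets.

**Theorem 4.5.** *There are closed sets $C_1,C_2\subset\ell^2$ containing $0$ such that*

(a) *both are diffuse at $0$ and epi-Lipschitzian at all their other points;*

(b) *their Clarke tangent cones at $0$ are the whole space;*

(c) *$\sup\{|\langle p_1,p_2\rangle|:\ p_i\in\partial_Cd(x_i,C_i)\}\to0$ as $x_1,x_2\to0$ in $\ell^2$.*

*In particular,* (1.3) *holds at $0$ for both $\partial$ and $\partial_C$.*

*Proof.* With the notation (4.5), choose dense sequences $(a_{inj})_j$ in $E_{2n+i}[n]$. Let $C_i$ be the set (4.1) associated with $F_{nj}=\{a_{inj},-a_{inj}\}$. Assertion (a) follows as in Theorem 4.2, taking $h=-a_{inj}$ in Lemma 4.1(c). Lemma 4.1(b) and (4.6) give $\partial_Cd(0,C_i)=\{0\}$, which is (b).

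For $x\in B_{nj}$, Lemma 4.1(a) and Theorem 2.1(a) give

$$\partial_Cd(x,C_i)\subset[-1,1]a_{inj}+4\eta_nB_{\ell^2}.$$

Outside the balls this subdifferential is $\{0\}$. If $x_1\in B_{nj}$ and $x_2\in B_{ml}$, then

$$|\langle p_1,p_2\rangle|\le\varepsilon_{\min(m,n)}+4\eta_n+4\eta_m.$$

This proves (c). Condition (1.3) follows by expanding $\|p_1+p_2\|^2$. ∎

*Remark.* Jourani's theorem [10, Theorem 4.4] applies to this pair, whereas the compactness hypothesis of [14, Theorem 3.4] fails for every decomposition of $\ell^2$ into a finite product. Distortion cannot be avoided in the construction. By Proposition 3.4, any counterexample in $\ell^2$ produces two separated sets meeting every infinite dimensional subspace.

## 5. Spaces with a Quotient Isomorphic to $\ell^1$

Bice, de Rancourt, Hubička, and Konečný [1] prove that a weak-star Borel, uniformly continuous map from $S_{\ell^\infty}$ into a compact metric space is nearly constant on the sphere of some isometric copy of $\ell^\infty$. The combinatorial method of this section is theirs. We give the argument because we need the copy of $\ell^\infty$ to be the range of an adjoint operator.

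Let $\mathbb N=\{0,1,\dots\}$. For an integer $m\ge1$, consider the ordered alphabet

$$0,\ \tfrac1m,\ -\tfrac1m,\ \tfrac2m,\ -\tfrac2m,\ \dots,\ 1,\ -1.$$

Let $W_m\subset S_{\ell^\infty}$ be the set of sequences over this alphabet in which every letter occurs and the first occurrences come in the displayed order. It is a Polish space in the product topology, which agrees on it with the weak-star topology. Its elements correspond to the partitions of $\mathbb N$ into $2m+1$ classes, so the dual Ramsey theorem takes the following form.

**Theorem 5.1** (Carlson and Simpson [4]). *For every Borel set $E\subset W_m$ there is a surjection $\pi:\mathbb N\to\mathbb N$ such that $\{w\circ\pi:w\in W_m\}$ is contained in $E$ or in $W_m\setminus E$.*

**Lemma 5.2.** *For each $m$ there is a dense sequence $(z_n)$ in $B_{\ell^1}$ such that, for every $y\in S_{\ell^\infty}$, some $w\in W_m$ satisfies $\sup_n|\langle y,z_n\rangle-w_n|\le1/m$.*

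*Proof.* Take a dense sequence $(u_n)$ in $B_{\ell^1}$ with $u_0=0$ and $\|u_{n+1}-u_n\|\le1/m$. Put

$$(z_{3n},z_{3n+1},z_{3n+2})=(u_n,-u_n,u_n).$$

Given $y$, round each entry $s$ of $(\langle y,z_n\rangle)_n$ to $\operatorname{sgn}(s)\lceil m|s|\rceil/m$. The integers $\lceil m|\langle y,u_n\rangle|\rceil$ start at $0$, increase by at most one at each step, and attain $m$. So the moduli $0,1/m,\dots,1$ first appear in increasing order.

For $j\ge1$, the first triple of modulus $j/m$ is $(j,-j,j)/m$ or $(-j,j,-j)/m$. In the second case, replace its first entry by $-(j-1)/m$. This letter has already occurred, and the error in that entry is still at most $1/m$. The resulting sequence belongs to $W_m$. ∎

**Theorem 5.3.** *Let $X$ be a separable Banach space with a quotient isomorphic to $\ell^1$, and let the closed sets $C_1,C_2$ be strongly independent at $x_0$. Then $X=M\oplus Z$, where $Z$ is isomorphic to $\ell^1$ and one of the two sets covers $X/M$ near $x_0$. In particular, that set is partially massive at $x_0$.*

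*Proof.* Take $\delta$, $V$, and $\Sigma_i$ from Lemma 3.1. Let $T:X\to\ell^1$ be a bounded linear surjection, normalized so that $\alpha\|w\|\le\|T^*w\|\le\|w\|$ on $\ell^\infty$ for some $\alpha>0$. The map $\nu(w)=T^*w/\|T^*w\|$ is $(2/\alpha)$-Lipschitz on $S_{\ell^\infty}$. Fix an integer $m\ge12/(\alpha\delta)$ and put

$$G_1=\{w\in W_m:\nu(w)\in\Sigma_1+\tfrac\delta3B_{X^*}\},\qquad G_2=\{w\in W_m:-\nu(w)\in\Sigma_2+\tfrac\delta3B_{X^*}\}.$$

These sets are disjoint by (3.1).

They are also analytic. Indeed, since $X$ is separable, the balls of $X^*$ are weak-star compact and metrizable. By Theorem 2.1(c), $\Sigma_i$ is the projection of a closed subset of the Polish space $(C_i\cap V)\times B_{X^*}$. Hence $\Sigma_i+\frac\delta3B_{X^*}$ is weak-star analytic. Finally, $\nu$ is Borel for the weak-star topologies, because $T^*$ is weak-star continuous and the norm is weak-star lower semicontinuous.

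By Lusin's separation theorem [13], some Borel subset of $W_m$ contains $G_1$ and misses $G_2$. Theorem 5.1 now gives a surjection $\pi$ and an index $i$ such that

$$w\circ\pi\in W_m\setminus G_i\qquad\text{for all }w\in W_m. \tag{5.1}$$

With $(z_n)$ as in Lemma 5.2, let $U:\ell^1\to\ell^1$ send the $n$th unit vector to $z_{\pi(n)}$. Its adjoint $U^*y=(\langle y,z_{\pi(n)}\rangle)_n$ is an isometry, so $U$ is onto. Put $M=\ker UT$. Then $M^\perp=T^*U^*(\ell^\infty)$, and every unit vector of $M^\perp$ has the form $\nu(U^*y)$ with $\|y\|=1$.

By Lemma 5.2 there is $w\in W_m$ with $\|U^*y-w\circ\pi\|\le1/m$. Hence $\|\nu(U^*y)-\nu(w\circ\pi)\|\le\delta/6$. Using (5.1) and the symmetry of $M^\perp$, we conclude that

$$d(y^*,\Sigma_i)\ge\delta/6\qquad\text{for all unit vectors }y^*\in M^\perp.$$

By Lemma 2.5, $C_i$ covers $X/M$ near $x_0$. A bounded choice of preimages of the unit vectors of $\ell^1$ defines a bounded right inverse of $UT$. Its range is the required complement $Z$. ∎

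*Remark.* The conclusion says that one of the sets is the graph of a multivalued function from $Z$ into $M$ which is pseudo-Lipschitz around $x_0$. The theorem applies to $\ell^1$ and to $L^1[0,1]$, and no regularity of the sets is assumed.

## 6. Comparison with the Convex Case

We finally show that the counterexamples in $\ell^p$ and $c_0$ cannot be convex. For centrally symmetric sets this is essentially the fact that a sum of strictly cosingular operators is strictly cosingular [17]. Without symmetry, a support function which is very small along a sequence need only be small on the cone generated by that sequence. The next lemma passes from the cone to a subspace.

**Lemma 6.1.** *Let $1\le q<\infty$, and let $\varphi:\ell^q\to[0,\infty[$ be continuous and sublinear. Suppose that $\inf_{S_Y}\varphi=0$ for every block subspace $Y$. Then for each $\varepsilon>0$ there is a block subspace on which $\varphi\le\varepsilon\|\cdot\|$.*

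*Proof.* Let $\beta$ be the infimum of $\sup_{S_Y}\varphi$ over all block subspaces $Y$. Given $\varepsilon>0$, choose $Y$ on which $\varphi\le(\beta+\varepsilon)\|\cdot\|$. Applying the hypothesis to the tails of $Y$, we find a normalized block sequence $(y_n)$ in $Y$ with $\sum\varphi(y_n)\le\varepsilon$.

Let $z$ be a finite linear combination of the vectors $y_{2n-1}-y_{2n}$ with $\|z\|=1$. Separating its positive and negative coefficients with respect to $(y_n)$, write $z=u-v$. Here $u$ and $v$ have coefficients in $[0,1]$, and $\|u\|=\|v\|=2^{-1/q}$. Therefore

$$\varphi(z)\le\varphi(u)+\varphi(-v)\le\varepsilon+2^{-1/q}(\beta+\varepsilon).$$

It follows that $\beta\le\varepsilon+2^{-1/q}(\beta+\varepsilon)$. Letting $\varepsilon\to0$ gives $\beta=0$. ∎

**Theorem 6.2.** *Let $X$ be a Banach space with a quotient isomorphic to $c_0$ or to $\ell^p$, $1\le p<\infty$. If the closed convex sets $C_1,C_2$ are strongly independent at $x_0$, then one of them covers an infinite dimensional quotient of $X$ near $x_0$. In particular, it is partially massive at $x_0$.*

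*Proof.* Since $\ell^2$ is a quotient of $\ell^1$, there is a bounded linear surjection $T:X\to Z$, where $Z=c_0$ or $Z=\ell^p$ with $1<p<\infty$. Thus $Z^*=\ell^q$ with $1\le q<\infty$.

By [10, Proposition 4.1], strong independence gives $a>0$ such that $d(x_0,C_2\cap(C_1-y))\le a\|y\|$ for all small $y$. Hence the sum of

$$D_1=(C_1-x_0)\cap B_X\qquad\text{and}\qquad D_2=(x_0-C_2)\cap B_X$$

is a neighbourhood of zero. Their support functions $\sigma_1,\sigma_2$ are nonnegative and $1$-Lipschitz, and for some $c>0$,

$$\sigma_1(T^*y)+\sigma_2(T^*y)\ge c\|y\|\qquad\text{for all }y\in\ell^q.$$

By Lemma 6.1, either $\sigma_1\circ T^*$ is bounded away from zero on the sphere of some block subspace, or it is at most $c/2$ on such a sphere. In the second case $\sigma_2\circ T^*\ge c/2$ there. So there are an index $i$, a number $\gamma>0$, and a block subspace $Y$ with $\sigma_i\ge\gamma\|\cdot\|$ on $T^*Y$.

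The subspace $Y$ is defined by linear equations each involving finitely many coordinates, so it is weak-star closed. Write $Y=N^\perp$. Then $T^*Y=M^\perp$, where $M=T^{-1}(N)$ has infinite codimension.

Let $V=x_0+\frac\gamma2B_X$, $x\in C_i\cap V$, and $x^*\in\partial d(x,C_i)$. By convexity,

$$\langle x^*,z-x_0\rangle\le\langle x^*,x-x_0\rangle\le\gamma/2\qquad\text{for all }z\in C_i.$$

Thus $\sigma_1(x^*)\le\gamma/2$ if $i=1$, and $\sigma_2(-x^*)\le\gamma/2$ if $i=2$. In either case $x^*$ is at distance at least $\gamma/2$ from the unit sphere of $M^\perp$. Lemmas 2.5 and 2.3 complete the proof. ∎

*Remark.* For arbitrary closed sets, the question of the Introduction has an affirmative answer in $\ell^p$, $1\le p<\infty$, exactly when $p=1$. We do not settle it for $L^p[0,1]$ with $p\ne1,2$, or for $C[0,1]$. Nor do we know whether the hypothesis on quotients can be removed from Theorem 6.2.
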